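# Performance Measures that Admit Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal portfolio algorithms match the growth rate of the best constant-rebalanced portfolio, but they are often judged by other measures, such as the Sharpe ratio. We determine which measures allow a similar guarantee. Suppose the investor is fully invested, price relatives range over a fixed interval, and performance is a continuous function of the empirical distribution of returns. Then vanishing regret is possible if and only if the measure is a monotone function of an average utility. It is possible deterministically if and only if the utility can be taken concave. Under every other continuous measure, each algorithm falls a constant behind the better of two stocks on some market. The characterization for randomized algorithms extends to expert advice with any compact metric outcome space, and to measures of a fixed number of consecutive returns.

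A riskless account changes the answer. A Newton step then matches the Sharpe ratio of every portfolio with positive mean excess return and volatility bounded below. We prove a converse for smooth, risk-averse, quasi-concave, scale-invariant measures, with at least three stocks and benchmarks whose average loss is bounded below. The measures attainable with bounded, non-vanishing exposure are exactly the monotone functions of generalized Sharpe ratios.

## 1. Introduction

An online investor divides her wealth among stocks in each period before seeing their returns, and the market may be adversarial. Cover (1991) showed that she can nevertheless match the growth rate of the best constant-rebalanced portfolio (CRP) in hindsight. Agarwal et al. (2006) did so efficiently, with logarithmic regret, using the Online Newton Step (ONS). Later work removed their lower bound on the price relatives (Zimmert et al., 2022; Jézéquel et al., 2022; Jouanne et al., 2026).

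These guarantees concern wealth alone. To check that ONS was not simply taking more risk, Agarwal et al. also measured its Sharpe ratio and its mean-variance efficiency. They tested it with margin loans as well. This raises a question: for which measures of performance can such experimental comparisons be turned into worst-case guarantees?

Several cases are known. With expert advice, regret cannot vanish for the Sharpe ratio or for a mean-variance criterion (Even-Dar et al., 2006). The same holds for ratios of averages (Mannor & Shimkin, 2008) and for rewards under a long-run constraint (Mannor et al., 2009). Sufficient conditions for learning non-additive objectives were given by Even-Dar et al. (2009) and Rakhlin et al. (2011). We know of no earlier necessary and sufficient condition on the measure.

We show that a fully invested trader can attain a continuous measure exactly when it is a monotone function of an average utility. No monotonicity, convexity or differentiability is assumed. Thus the existence of a no-regret algorithm by itself forces the expected utility form.

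As in the earlier counterexamples, our markets change their behavior once. Related arguments derive expected utility from consistency in decision trees (Hammond, 1988), and time separability from resistance to manipulation (Goetzmann et al., 2007). An online algorithm is less constrained than the agents in those arguments. It may randomize and depend on the horizon, and it only has to tie two fixed stocks in expectation. Our main step extracts from such an algorithm a single choice that is good against every possible future.

The argument uses periods in which the investor's choice is irrelevant, and a riskless account removes these. In that setting the Sharpe ratio becomes attainable, by a short argument from known ingredients. Under the regularity conditions of Section 4.2, we prove a converse. It shows, for example, that the Sortino ratio is attainable, while the similar ratio of mean to lower semideviation is not.

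## 2. Notation and Preliminaries

There are $n$ stocks and $T$ periods. In period $t$ the investor picks a portfolio $\mathbf p_t$ in the simplex $S_n$, then sees the price relatives $\mathbf r_t\in I^n$ and receives the return $y_t=\mathbf p_t\cdot\mathbf r_t$. Here $I=[r_-,r_+]$ with $0<r_-<r_+$. The market variability parameter $r_-/r_+$ may be arbitrarily close to 1.

For a compact metric space $Y$, let $\mathcal P(Y)$ be the set of probability laws on $Y$. It is compact and metrizable in the weak topology. We write $\langle u,\pi\rangle=\int u\,d\pi$, and $L(y)=\frac1T\sum_t\delta_{y_t}$ for the empirical law of a sequence.

A *performance measure* is a function $F:\mathcal P(I)\to\mathbb R$. Its regret is

$$\mathrm{Regret}_F\;\triangleq\;\max_{\mathbf p\in S_n}F\big(L(\mathbf p\cdot\mathbf r)\big)-F\big(L(y)\big).$$

We call $F$ *attainable* if there are measurable, possibly randomized algorithms, one for each horizon, with

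$$\limsup_{T\to\infty}\ \sup_{\mathbf r_1,\dots,\mathbf r_T}\mathbb E[\mathrm{Regret}_F]\le0 .$$

Cover's theorem says that the growth rate $\langle\log,\pi\rangle$ is attainable.

We say that $F$ is of *utility type* if $F(\pi)=g(\langle u,\pi\rangle)$, where $u$ is continuous and $g$ is continuous and nondecreasing. Functions $u,v$ are *equivalent* if $v=cu+c'$ with $c>0$. A period is *forced* if all stocks have the same price relative in it.

We will use the following elementary fact.

**Fact.** If two nonzero linear functionals are not positive multiples of each other, then some vector makes the first positive and the second negative.

## 3. Attainable Measures

**Theorem 1.** *Let $F:\mathcal P(I)\to\mathbb R$ be continuous and let $n\ge2$.*

1. *If $F$ is of utility type, it is attainable. Otherwise there is $c>0$ such that, for all large $T$, every randomized algorithm has a market on which its expected score is at least $c$ below that of one of the first two stocks.*
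2. *$F$ is attainable by deterministic algorithms if and only if it is of utility type with a concave $u$.*
3. *If the same algorithms attain both $F$ and the growth rate, then $F$ is a nondecreasing function of the growth rate.*

For the negative statements we may take $n=2$, by making all further stocks copies of the second. A portfolio is then the weight $p\in[0,1]$ of the first stock.

Given a law $Q$ on $I^2$, let $\mu_p$ be the law of the return of $p$ when $\mathbf r\sim Q$. Thus $\mu_1$ and $\mu_0$ are the laws of the two stocks. A *mixture* is a law $\int\mu_p\,dw(p)$ with $w\in\mathcal P([0,1])$. The mixtures form a compact set.

Write $\xi\succeq_F\nu$ if

$$F(\delta\xi+(1-\delta)\kappa)\ge F(\delta\nu+(1-\delta)\kappa)\qquad\text{for all }\delta\in[0,1],\ \kappa\in\mathcal P(I).$$

This relation is familiar in decision theory (Cerreia-Vioglio et al., 2015).

**Lemma 2.** *Fix $Q$, and fix algorithms for an infinite set of horizons. There is a mixture $\xi$ with the following property. If $F$ is continuous and the worst-case expected $F$-regret of these algorithms against each stock is at most $o(1)$, then $\xi\succeq_F\mu_0$ and $\xi\succeq_F\mu_1$.*

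*Proof.* Let $\mu$ be either $\mu_0$ or $\mu_1$, and fix an integer $N\ge2$. Run the algorithm for horizon $T$ on $m=\lfloor T/N\rfloor$ independent draws from $Q$. Let $\xi_T$ be the empirical law of its $m$ returns.

By compactness, along a subsequence of horizons $\xi_T$ converges in distribution to a random law $\Xi_N$. Since $\mathbf r_t$ is independent of $p_t$, the mean $\mathbb E\xi_T=\frac1m\sum_t\mathbb E\mu_{p_t}$ is a mixture. Hence $\mathbb E\Xi_N$ is a mixture.

Given $\kappa$, complete the market with $T-m$ forced periods whose empirical law tends to $\kappa$. This does not affect the distribution of $\xi_T$. The stock's empirical law over the first $m$ periods tends to $\mu$ in probability. Averaging the regret guarantee over the draws and taking the limit gives

$$\mathbb E\,F\Big(\tfrac1N\Xi_N+\big(1-\tfrac1N\big)\kappa\Big)\ \ge\ F\Big(\tfrac1N\mu+\big(1-\tfrac1N\big)\kappa\Big)\qquad\text{for every }\kappa.\tag{1}$$

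Since (1) has no error term and holds for every $\kappa$, it can be applied repeatedly. Fix $\delta\in(0,1]$, put $M=\lceil\delta N\rceil$, and take independent copies $\Xi^1,\dots,\Xi^M$ of $\Xi_N$. For $0\le j\le M$ define

$$\pi_j=\frac1N\sum_{i\le j}\Xi^i+\frac{M-j}{N}\,\mu+\Big(1-\frac MN\Big)\kappa .$$

There is a law $\kappa'$, depending only on $\Xi^1,\dots,\Xi^{j-1}$, such that

$$\pi_{j-1}=\tfrac1N\mu+(1-\tfrac1N)\kappa',\qquad \pi_j=\tfrac1N\Xi^j+(1-\tfrac1N)\kappa'.$$

Applying (1) conditionally gives $\mathbb EF(\pi_j)\ge\mathbb EF(\pi_{j-1})$. Therefore

$$\mathbb EF(\pi_M)\ge F(\pi_0).\tag{2}$$

Now let $N\to\infty$ along a subsequence on which $\mathbb E\Xi_N$ converges to a mixture $\xi$. This choice does not depend on $F$, $\mu$, $\delta$ or $\kappa$. For each continuous $\varphi$, the variance of $\langle\varphi,\pi_M\rangle$ is at most $\|\varphi\|_\infty^2/N$. So $\pi_M\to\delta\xi+(1-\delta)\kappa$ in probability, while $\pi_0\to\delta\mu+(1-\delta)\kappa$. As $F$ is bounded and continuous, (2) yields $\xi\succeq_F\mu$. □

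We also need the expected multi-utility theorem.

**Lemma 3** (Dubra et al., 2004). *Let $Y$ be a compact metric space, and let $\succeq$ be a reflexive and transitive relation on $\mathcal P(Y)$ with closed graph. Suppose $\xi\succeq\nu$ implies $\lambda\xi+(1-\lambda)\kappa\succeq\lambda\nu+(1-\lambda)\kappa$ for all $\kappa$ and $\lambda\in(0,1)$. Then there is a set $U$ of continuous functions such that $\xi\succeq\nu$ if and only if $\langle u,\xi\rangle\ge\langle u,\nu\rangle$ for all $u\in U$.*

*Proof.* **(Theorem 1)**

**Part 1.** Suppose $F=g(\langle u,\cdot\rangle)$. Run randomized exponential weights with rewards $u(\mathbf p\cdot\mathbf r_t)$ on a $1/T$-net of $S_n$. With probability $1-o(1)$, its average reward is within $o(1)$ of the best in the net (Cesa-Bianchi & Lugosi, 2006, Chapter 4). Uniform continuity of $u$ and $g$, and monotonicity of $g$, give attainability.

Conversely, suppose no constant $c$ as in the statement exists. Then some algorithms satisfy the hypothesis of Lemma 2 along an infinite set of horizons.

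The relation $\succeq_F$ is reflexive and transitive, and it is closed because $F$ is continuous. It is preserved by mixing with a common law, since that law can be absorbed into $\kappa$. Let $U$ be the set given by Lemma 3. For every $Q$, Lemma 2 provides a mixture $\xi$ with

$$\langle u,\xi\rangle\ge\max\{\langle u,\mu_0\rangle,\langle u,\mu_1\rangle\}\qquad\text{for all }u\in U.$$

By Lemma 4 below, all nonconstant members of $U$ are therefore equivalent. So a single continuous $u$, possibly constant, satisfies

$$\xi\succeq_F\nu\iff\langle u,\xi\rangle\ge\langle u,\nu\rangle.\tag{3}$$

Taking $\delta=1$ in the definition of $\succeq_F$ shows that $F=g(\langle u,\cdot\rangle)$ with $g$ nondecreasing. To see that $g$ is continuous, restrict $F$ to the segment between point masses at a minimizer and a maximizer of $u$.

**Part 2.** A continuous concave $u$ is a uniform limit of Lipschitz concave functions. For each of these, online gradient ascent is deterministic and has average regret $O(T^{-1/2})$ (Zinkevich, 2003). Improving the approximation slowly with $T$ attains $F$.

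For the converse, by Part 1 we may assume that $F=g(\langle u,\cdot\rangle)$ and that $F$ is not constant. Suppose $u$ is not concave. For noise $Z$ with a smooth density and small enough support, the smooth function $\tilde u(z)=\mathbb E\,u(z+Z)$ is not concave either. So it is strictly convex and monotone on some interval $[z-h,z+h]$ in its domain. Put

$$\gamma=\tfrac12\big(\tilde u(z+h)+\tilde u(z-h)\big)-\tilde u(z)>0.$$

In each of the first $\lfloor\delta T\rfloor$ periods, the market computes $p_t$ and picks a sign $s_t$ with $\tilde u(z+s_t(2p_t-1)h)\le\tilde u(z)$. It then plays

$$\mathbf r_t=(z+s_th+Z_t,\ z-s_th+Z_t)$$

with fresh noise $Z_t$. The remaining periods are forced, with limiting law $\kappa$.

Let $v=\delta\tilde u(z)+(1-\delta)\langle u,\kappa\rangle$. By Azuma's inequality, with probability tending to 1, the algorithm has average utility at most $v+o(1)$, and one of the stocks has at least $v+\delta\gamma-o(1)$.

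As $\kappa$ varies, $v$ ranges over an interval, and for small $\delta$ the function $g$ is not constant on it. Hence some $\kappa$ has $g(v+\delta\gamma)>g(v)$, and the regret does not vanish.

**Part 3.** The mixture in Lemma 2 serves both measures. By Lemma 4, the function $u$ in (3) is constant or equivalent to $\log$. □

**Lemma 4.** *Let $u,v$ be continuous on $I$, nonconstant and not equivalent. There is a law $Q$ for which no mixture $\xi$ satisfies both $\langle u,\xi\rangle\ge\langle u,\mu_1\rangle$ and $\langle v,\xi\rangle\ge\langle v,\mu_0\rangle$.*

*Proof.* For smooth $\psi$ compactly supported in the interior of $I$, let $\ell_u(\psi)=-\int u\psi'$. This functional vanishes identically only when $u$ is constant. By the Fact, some $\psi$ has $\ell_u(\psi)>0>\ell_v(\psi)$.

By adding and subtracting a large bump function, write $\psi=\rho_+-\rho_-$ with $\rho_\pm$ smooth, nonnegative and compactly supported in the interior of $I$. Rescale so that $\int(\rho_++\rho_-)=1$. Draw $(z,s)\in I\times\{\pm1\}$ with density $\rho_s(z)$, and let $\mathbf r=(z+sh,\,z)$. For small $h>0$ this lies in $I^2$. As $h\to0$,

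$$\frac{d}{dp}\langle u,\mu_p\rangle=\frac d{dp}\sum_s\int u(z)\rho_s(z-shp)\,dz=h\big(\ell_u(\psi)+o(1)\big)$$

uniformly in $p$, and likewise for $v$.

So for small $h$, $\langle u,\mu_p\rangle$ is strictly increasing in $p$ and $\langle v,\mu_p\rangle$ is strictly decreasing. The first inequality in the statement then forces $w=\delta_1$, and the second forces $w=\delta_0$. □

### 3.1. Risk Measures

**Corollary 5.** *None of the following is attainable by a fully invested trader with $n\ge2$ stocks:*

- *mean minus $c$ times variance, for $c>0$;*
- *the average of the worst $\beta$-fraction of returns, for $0<\beta<1$;*
- *the Sharpe ratio, even on markets where every strategy has variance above some fixed positive constant.*

*Proof.* Following Machina (1982), call $v$ a *local utility* at $\kappa$ if $F((1-\delta)\kappa+\delta\mu)$ has derivative $\langle v,\mu-\kappa\rangle$ at $\delta=0$ for every $\mu$.

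Suppose $F$ has nonconstant, inequivalent local utilities at $\kappa$ and $\kappa'$. Apply the Fact to signed measures of total mass zero. It gives laws $\mu,\nu$ such that a small admixture of $\mu$ is strictly better than one of $\nu$ at $\kappa$, and strictly worse at $\kappa'$. A measure of utility type cannot have such a reversal.

The first measure has local utility $y-c(y-m)^2$, where $m$ is the mean of $\kappa$. When $\kappa$ has a positive density, the second has local utility $-(q-y)_+/\beta$, where $q$ is the $\beta$-quantile. Different values of $m$ or $q$ give inequivalent functions.

For the Sharpe ratio $S$, let the second half of the market be forced, with a fixed nondegenerate limiting law $\kappa_0$. Attaining $S$ would attain the continuous measure $\pi\mapsto S(\frac12\pi+\frac12\kappa_0)$. In terms of the excess return $x$, its local utility is equivalent to $x-\frac{m}{2m_2}x^2$, where $m,m_2$ are the first two moments of $x$ under $\frac12\pi+\frac12\kappa_0$. The ratio $m/m_2$ varies with $\pi$. □

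### 3.2. Expert Advice

Let $Y$ be a compact metric space. In each period the algorithm picks one of $n\ge2$ experts. Every expert is then given an arbitrary outcome in $Y$, and the algorithm receives that of its expert. Regret is measured against the best expert.

**Theorem 6.** *A continuous $F:\mathcal P(Y)\to\mathbb R$ is attainable with expert advice if and only if it is of utility type. In particular, let $Y\subset\mathbb R^d$ be compact and convex. A continuous function of the average outcome is then attainable if and only if it is a nondecreasing function of one linear form.*

*Proof.* Sufficiency and Lemma 2 are proved as before, with $p\in\{0,1\}$. For the analogue of Lemma 4, the Fact gives laws with $\langle u,\mu_1-\mu_0\rangle>0>\langle v,\mu_1-\mu_0\rangle$, and we take $Q=\mu_1\otimes\mu_0$. This proves (3).

If $F$ depends only on the mean, laws with equal means are related by $\succeq_F$ in both directions. By (3), $u$ is affine. □

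This is consistent with the load balancing algorithms of Even-Dar et al. (2009), because there each action has its own restricted set of outcomes.

### 3.3. Measures with Memory

Statistics such as the variance of weekly returns depend on the order of the returns. Fix $k$, and let $L_k(y)$ be the empirical law of the windows $(y_t,\dots,y_{t+k-1})$, with indices taken modulo $T$. Let $\mathcal S_k\subseteq\mathcal P(I^k)$ be the closure of the set of these laws. Define regret using $L_k$ in place of $L$.

By repeating and concatenating sequences, we see that $\mathcal S_k$ is convex and that each of its members is approximated by sequences of every large length. Under any $\pi\in\mathcal S_k$, the vectors $(y_1,\dots,y_{k-1})$ and $(y_2,\dots,y_k)$ have the same law.

**Theorem 7.** *For $n\ge2$, a continuous $F:\mathcal S_k\to\mathbb R$ is attainable if and only if $F(\pi)=g(\langle u,\pi\rangle)$ for a continuous $u:I^k\to\mathbb R$ and a continuous nondecreasing $g$.*

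*Proof.* For sufficiency, run exponential weights on batches of $\lfloor\sqrt T\rfloor$ periods. Only $O(k\sqrt T)$ windows cross batch boundaries.

For necessity, fix $c\in I$. For a word $\omega\in I^k$ put $\Lambda\omega=L_k(\omega c^k)$, where $\omega c^k$ is $\omega$ followed by $k$ copies of $c$. Extend $\Lambda$ affinely to $\mathcal P(I^k)$. The window law of a concatenation of such blocks is $\Lambda$ applied to the empirical law of their words. On $\mathcal P(I^k)$, define $\xi\succeq\nu$ to mean

$$F(\delta\Lambda\xi+(1-\delta)\kappa)\ge F(\delta\Lambda\nu+(1-\delta)\kappa)\qquad\text{for all }\delta\in[0,1],\ \kappa\in\mathcal S_k.$$

Consider i.i.d. blocks in which every period but the first is forced. Each block is one round with outcome in $I^k$, and the one portfolio that matters is chosen before any of the block is seen. Let $\mu_p$ be the law of the resulting word. The proof of Lemma 2 applies with $\lfloor T/(2kN)\rfloor$ blocks, with $\kappa\in\mathcal S_k$, and with $\Lambda$ applied to the laws of words. It gives a mixture $\xi\succeq\mu_0,\mu_1$. Let $U$ represent $\succeq$ as in Lemma 3.

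Since $\Lambda(c,y_2,\dots,y_k)=\Lambda(y_2,\dots,y_k,c)$, every $u$ in the span of $U$ satisfies

$$u(c,y_2,\dots,y_k)=u(y_2,\dots,y_k,c).$$

If such a $u$ does not depend on $y_1$, iterating this identity shows that it is constant.

Now repeat the proof of Lemma 4 with the functional $-\sum_i\int u(z,\omega_i)\psi_i'(z)\,dz$, defined on finite families of test functions $\psi_i$ indexed by suffixes $\omega_i\in I^{k-1}$. The market draws $i$ together with $(z,s)$ and forces the suffix $\omega_i$. As before, a single $u$ represents $\succeq$.

Put $\bar u(y)=u(y_1,\dots,y_k)-u(c,y_2,\dots,y_k)$. For $\pi\in\mathcal S_k$, let $\pi'$ be the law of $(c,y_2,\dots,y_k)$. Then

$$2k(\Lambda\pi-\Lambda\pi')=\pi-\delta_{c^k}.\tag{4}$$

Indeed, the windows $(y_j,\dots,y_k,c^{j-1})$ with $j\ge2$ occur in both terms. For $1\le j<k$, the window $(c^{k-j},y_1,\dots,y_j)$ of the first term has the same law as the window $(c^{k-j},y_2,\dots,y_{j+1})$ of the second. What remains is the full window in the first term and one extra constant window in the second.

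Suppose $\pi_0,\pi_1\in\mathcal S_k$ and $\langle\bar u,\pi_1\rangle\ge\langle\bar u,\pi_0\rangle$. Put $\xi=\frac12(\pi_1+\pi_0')$ and $\nu=\frac12(\pi_0+\pi_1')$. Then $\xi\succeq\nu$, and (4) gives $\Lambda\xi-\Lambda\nu=(\pi_1-\pi_0)/(4k)$.

Let $\pi_s=(1-s)\pi_0+s\pi_1$. For an integer $M$, choose $\delta$ with $\delta/(4k(1-\delta))=1/M$. Then

$$\delta\Lambda\xi+(1-\delta)\pi_s=\delta\Lambda\nu+(1-\delta)\pi_{s+1/M}.$$

Using $\xi\succeq\nu$ at $s=0,\frac1M,\dots,\frac{M-1}M$ gives

$$F(\delta\Lambda\nu+(1-\delta)\pi_1)\ge F(\delta\Lambda\nu+(1-\delta)\pi_0).$$

Letting $M\to\infty$ yields $F(\pi_1)\ge F(\pi_0)$. So $F=g(\langle\bar u,\cdot\rangle)$ with $g$ nondecreasing, and $g$ is continuous by restriction to a segment. □

## 4. Margin Loans

Now let the investor borrow and lend at a riskless rate. Let $\mathbf x_t\in[-1,1]^n$ be the returns in excess of that rate. She picks positions $\boldsymbol\theta_t\in\mathbb R_+^n$ and earns the excess return $y_t=\boldsymbol\theta_t\cdot\mathbf x_t$.

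The measures in this section are unchanged when all positions are multiplied by one constant. Any bounded strategy can therefore be scaled to meet a given margin requirement, or to avoid borrowing altogether. What matters is the freedom to vary the total exposure.

### 4.1. The Sharpe Ratio

For a law $\pi\ne\delta_0$ with mean $m$ and second moment $m_2$, let $s(\pi)=m_+^2/m_2$, and let $s(\delta_0)=0$. If the Sharpe ratio $S$ is nonnegative, then $s=S^2/(1+S^2)$.

> **ONS-Sharpe**$(\sigma)$. Let $K=\{\boldsymbol\theta\ge0:\sum_j\boldsymbol\theta(j)\le1/\sigma\}$.
>
> - In period 1, hold $\boldsymbol\theta_1=\mathbf 0$.
> - In period $t>1$, hold the point of $K$ closest to $\mathbf A_{t-1}^{-1}\mathbf b_{t-1}$ in the norm induced by $\mathbf A_{t-1}$, where $\mathbf A_t=\mathbf I_n+\sum_{\tau\le t}\mathbf x_\tau\mathbf x_\tau^\top$ and $\mathbf b_t=\sum_{\tau\le t}\mathbf x_\tau$.

*Figure 1. A Newton step for the Sharpe ratio.*

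**Theorem 8.** *Let $0<\sigma\le1$. For every $\mathbf p\in S_n$ with $\frac1T\sum_t(\mathbf p\cdot\mathbf x_t)^2\ge\sigma^2$, the algorithm of Figure 1 satisfies*

$$s\big(L(\mathbf p\cdot\mathbf x)\big)-s\big(L(y)\big)\le\frac{6n\log(1+T)}{\sigma^2T}.$$

The proof combines the regression form of the Sharpe ratio (Britten-Jones, 1999) with the usual analysis of online least squares (Azoury & Warmuth, 2001).

*Proof.* Let $\Phi_t(\boldsymbol\theta)=2\mathbf b_t^\top\boldsymbol\theta-\boldsymbol\theta^\top\mathbf A_t\boldsymbol\theta$. Then $\boldsymbol\theta_t$ maximizes $\Phi_{t-1}$ on $K$. For $\boldsymbol\theta_t+\mathbf h\in K$, first-order optimality gives

$$\Phi_t(\boldsymbol\theta_t+\mathbf h)\le\Phi_{t-1}(\boldsymbol\theta_t)+(2y_t-y_t^2)+2(1-y_t)\mathbf x_t^\top\mathbf h-\mathbf h^\top\mathbf A_t\mathbf h .$$

The last two terms add up to at most $(1-y_t)^2\mathbf x_t^\top\mathbf A_t^{-1}\mathbf x_t$, and $|1-y_t|\le2/\sigma$. Lemma 5 of Agarwal et al. (2006) gives $\sum_t\mathbf x_t^\top\mathbf A_t^{-1}\mathbf x_t\le\log\det\mathbf A_T$, which is at most $n\log(1+T)$. Hence

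$$\max_K\Phi_T\le\sum_t(2y_t-y_t^2)+4\sigma^{-2}n\log(1+T).$$

The sum on the right is at most $T\,s(L(y))$.

Let $m,m_2$ be the moments of $\mathbf p\cdot\mathbf x$. If $m\le0$ there is nothing to prove. Otherwise $(m/m_2)\mathbf p\in K$, and $\Phi_T$ at this point is at least $Tm^2/m_2-\sigma^{-2}$. The bound follows since $1\le2\log2$. □

### 4.2. Other Ratios

We write $F(X)$ for $F$ applied to the law of a bounded random variable $X$, and $X_-=\max(-X,0)$. A *bet* is a bounded $X$ with $\mathbb EX>0$ and $\Pr[X<0]>0$. The laws of bets form a convex set $\mathcal B$.

Call $u:\mathbb R\to\mathbb R$ *regular* if it is concave and continuously differentiable, is strictly concave on $(-\infty,0]$, has $u'(0)>0$, and has $u'(y)\to\infty$ as $y\to-\infty$. For a bet $X$, the function $a\mapsto\mathbb E\,u(aX)$ on $[0,\infty)$ then has a unique maximizer $a_u(X)>0$, characterized by $\mathbb E[Xu'(aX)]=0$. The maximum

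$$V_u(X)=\max_{a\ge0}\mathbb E\,u(aX)$$

is, up to a monotone transformation, a *generalized Sharpe ratio* (Hodges, 1998; Černý, 2003).

A *smooth ratio* is a function $F$ on compactly supported laws, with values in $[0,1]$, satisfying the following conditions. The first is close to the axioms of Cherny and Madan (2009).

- **(R1)** $F(aX)=F(X)$ for $a>0$, and $F(X+Y)\ge\min\{F(X),F(Y)\}$. Also $F(X)=0$ when $\mathbb EX\le0$.
- **(R2)** $F$ is continuous on $\mathcal P([-B,B])\setminus\{\delta_0\}$ for every $B$.
- **(R3)** There are regular functions $u_\pi$, for $\pi\in\mathcal B$, such that $u_\pi(y)$ is jointly continuous on $(\mathcal B\cap\mathcal P([-B,B]))\times[-B,B]$ for every $B$. For $\pi_0,\pi_1\in\mathcal B$ and $\pi_s=(1-s)\pi_0+s\pi_1$, they satisfy

$$F(\pi_1)-F(\pi_0)=\int_0^1\langle u_{\pi_s},\pi_1-\pi_0\rangle\,ds.\tag{5}$$

A leverage bound alone does not exclude doubling strategies, because they can be scaled down. We therefore discount records whose exposure vanishes, by putting

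$$F_\eta(X)=F(X)\min\{1,\mathbb E|X|/\eta\}.$$

This function is continuous on all of $\mathcal P([-B,B])$. We say that $F$ is *attainable on margin* if for every $\sigma>0$ there are a bound $B$ and algorithms with $\sum_j\boldsymbol\theta_t(j)\le B$ such that

$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\mathbf x,\mathbf p}\Big[F\big(L(\mathbf p\cdot\mathbf x)\big)-\mathbb E\,F_\eta\big(L(y)\big)\Big]\le0.\tag{6}$$

The supremum is over all markets and all $\mathbf p\in S_n$ with average loss $\frac1T\sum_t(\mathbf p\cdot\mathbf x_t)_-\ge\sigma$.

**Theorem 9.** *Let $n\ge3$. A smooth ratio $F$ is attainable on margin if and only if $F=g\circ V_u$ on $\mathcal B$, for a regular $u$ and a continuous nondecreasing $g$. In that case deterministic algorithms suffice.*

*Proof.* **Sufficiency.** Normalize $u(0)=0$. Mixing a bet with $\delta_0$ scales $V_u$ down proportionally, so $V_u(\mathcal B)$ is an interval with left endpoint 0. Continuity of $F$ at a nonzero variable of mean zero gives $g(0+)=0$. Extend $g$ by 0 to $(-\infty,0]$. Being bounded, monotone and continuous, $g$ is uniformly continuous.

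A benchmark $X$ with $\mathbb EX\le0$ has score 0, so assume it is a bet. From $|X|\le1$ and $\mathbb EX_-\ge\sigma$ we get $\Pr[X\le-\sigma/2]\ge\sigma/2$. Therefore

$$\mathbb E[Xu'(aX)]\le u'(0)-\tfrac{\sigma^2}4u'(-a\sigma/2).$$

So $a_u(X)\le B$ for some $B$ depending only on $u$ and $\sigma$. Online gradient ascent with rewards $u(\boldsymbol\theta\cdot\mathbf x_t)$ and leverage bound $B$ ensures

$$\langle u,L(y)\rangle\ge v\triangleq V_u(X)-O(T^{-1/2}).$$

Suppose $v\ge\eta u'(0)$. Since $u(y)\le u'(0)y$, the mean of $L(y)$ is at least $\eta$, and so $F_\eta(L(y))=F(L(y))$. If $L(y)\in\mathcal B$, this score is at least $g(v)$. If $L(y)$ has no losses, the same follows by adding a vanishing mass at $-1$ and using (R2).

If instead $v<\eta u'(0)$, then $g(v)\le g(\eta u'(0))$. In both cases the bracket in (6) is at most $g(\eta u'(0))+o(1)$, as required.

**Necessity.** Fix bets $X_1,X_2,Z,Z'$ and $\lambda=1/N$ with $N\ge3$. For $\mathbf a\in\mathbb R_+^3$ put

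$$\pi_Z(\mathbf a)=\lambda\,\mathrm{law}(a_1X_1)+\lambda\,\mathrm{law}(a_2X_2)+(1-2\lambda)\,\mathrm{law}(a_3Z),$$

and $H_Z(\mathbf a)=F(\pi_Z(\mathbf a))$. The law $\pi_Z(\mathbf a)$ is that of $\mathbf a\cdot\mathbf x$ for a fixed random vector $\mathbf x$. By (R1) and (R2), $H_Z$ is scale-invariant and quasi-concave, and it attains its maximum.

**Claim 1.** *$H_Z$ and $H_{Z'}$ have maximizers whose first two coordinates agree.*

*Proof.* After dividing all four bets by one constant, we may assume they lie in $[-1,1]$. Take $T$ divisible by $N$, and use three phases of lengths $\lambda T,\lambda T,(1-2\lambda)T$. In phase $j$ only stock $j$ has a nonzero excess return. These returns are independent copies of $X_1$, $X_2$ and $Z$ respectively. A second market shares the first two phases and uses $Z'$ in the third. Choose $\sigma>0$ below the expected average loss of every $\mathbf p\in S_3$ in both markets, and take algorithms satisfying (6).

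In the first market, let $\bar a_j$ be the average position in stock $j$ during phase $j$. Let $\hat\pi$ be the average over $t$ of the conditional law of $y_t$ given the past and $\boldsymbol\theta_t$. For continuous $\varphi$, the quantity $\langle\varphi,L(y)-\hat\pi\rangle$ is an average of bounded martingale differences. Hence

$$\mathbb EF_\eta(L(y))-\mathbb EF_\eta(\hat\pi)\to0.$$

If $\bar{\mathbf a}=\mathbf 0$, then $\hat\pi=\pi_Z(\bar{\mathbf a})=\delta_0$. Otherwise both laws lie in $\mathcal B$, and Jensen's inequality gives $\langle v,\hat\pi\rangle\le\langle v,\pi_Z(\bar{\mathbf a})\rangle$ for every concave $v$. By (5), $F(\hat\pi)\le F(\pi_Z(\bar{\mathbf a}))$. Positions are nonnegative, so the two laws have the same first absolute moment. In all cases,

$$F_\eta(\hat\pi)\le F_\eta(\pi_Z(\bar{\mathbf a})),$$

and the right side is continuous in $\bar{\mathbf a}$.

Run the algorithm on both markets with the same randomness. Along a subsequence, $(\bar a_1,\bar a_2,\bar a_3,\bar a_3')$ converges in distribution to some $(a_1,a_2,a_3,a_3')$. A fixed CRP $\mathbf p\in S_3$ has empirical law tending to $\pi_Z(\mathbf p)$ in probability. So (6) implies $\mathbb EH_Z(a_1,a_2,a_3)\ge\max H_Z$, and likewise for $Z'$. Almost surely both triples are maximizers. □

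Write $u_Z$ for the function in (R3) at the law of $Z$.

**Claim 2.** *As $N\to\infty$, the maximizers of $H_Z$ have $a_3>0$ and $a_j/a_3\to a_{u_Z}(X_j)$ for $j=1,2$.*

*Proof.* By (5), uniformly for bounded $a_1,a_2$,

$$H_Z(a_1,a_2,1)=F(Z)+\lambda\sum_{j=1,2}\big(\mathbb E\,u_Z(a_jX_j)-\mathbb E\,u_Z(Z)\big)+o(\lambda).$$

The sum has the unique maximizer $\mathbf a^*=(a_{u_Z}(X_1),a_{u_Z}(X_2))$. Take a small disc $D$ around it. For large $N$ we have $H_Z<H_Z(\mathbf a^*,1)$ on $\partial D\times\{1\}$.

The set $\{H_Z\ge H_Z(\mathbf a^*,1)\}$ is convex and closed under positive scaling. It contains $(\mathbf a^*,1)$ and avoids both $\mathbf 0$ and $\partial D\times\{1\}$. It therefore lies in the cone over $D\times\{1\}$. □

The two claims show that $a_{u_Z}(X_1)/a_{u_Z}(X_2)$ does not depend on $Z$. Fix one bet $Z_0$ and put $u=u_{Z_0}$. For every bet $Z$ there is then $c_Z>0$ such that

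$$a_{u_Z}(X)=c_Z\,a_u(X)\qquad\text{for all bets }X.\tag{7}$$

Let $\phi(y)=yu'(y)$ and $\phi_Z(y)=yu_Z'(c_Zy)$. By (7), $\langle\phi,\cdot\rangle$ and $\langle\phi_Z,\cdot\rangle$ have the same zeros in $\mathcal B$. Scaling a bet down and up gives $\pi_\pm\in\mathcal B$ with $\langle\phi,\pi_+\rangle>0>\langle\phi,\pi_-\rangle$. Some mixture of these is a common zero. Hence there is $\beta_Z$ such that $\phi_Z-\beta_Z\phi$ integrates to zero under both $\pi_+$ and $\pi_-$.

Given any $y$, choose large $M,M'$ so that $\delta_y+M\pi_++M'\pi_-$ has positive mean and integrates $\phi$ to zero. Once normalized, this measure lies in $\mathcal B$, so it integrates $\phi_Z$ to zero as well. Thus $\phi_Z(y)=\beta_Z\phi(y)$. By continuity at $y=0$,

$$u_Z'(c_Zy)=\beta_Z\,u'(y)\quad\text{for all }y,\qquad\text{and }\beta_Z>0.\tag{8}$$

Next apply (5) to the identity $F(aZ)-F(Z)=0$, divide by $a-1$, and let $a\to1$. When differentiable concave functions converge pointwise to a differentiable one, their derivatives converge locally uniformly (Rockafellar, 1970, Theorem 25.7). We obtain $\mathbb E[Zu_Z'(Z)]=0$, that is, $a_{u_Z}(Z)=1$. By (7), $c_Z=1/a_u(Z)$.

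On the convex set $\mathcal E=\{\pi\in\mathcal B:\langle\phi,\pi\rangle=0\}$ we therefore have $c_Z=1$. By (8), each $u_\pi$ with $\pi\in\mathcal E$ is equivalent to $u$. So for $\pi_0,\pi_1\in\mathcal E$, equation (5) shows that $F(\pi_1)-F(\pi_0)$ has the sign of $\langle u,\pi_1-\pi_0\rangle$. Hence $F=g(\langle u,\cdot\rangle)$ on $\mathcal E$ with $g$ increasing, and $g$ is continuous by restriction to segments.

Finally, for every bet $X$ the law of $a_u(X)X$ lies in $\mathcal E$. Scale invariance gives $F(X)=g(V_u(X))$. □

To illustrate, let $m=\mathbb EX$ and consider $F=m^2/(m^2+D)$ for $m>0$, with $F=0$ otherwise. Each of the following choices of $D$ gives a smooth ratio.

*Table 1. Three ratios of mean to risk.*

| Ratio | $D$ | Attainable on margin |
|---|---|---|
| Sharpe | $\mathbb E(X-m)^2$ | Yes, with $u(y)=2y-y^2$ |
| Sortino | $\mathbb EX_-^2$ | Yes, with $u(y)=2y-y_-^2$ |
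| Mean to lower semideviation | $\mathbb E(X-m)_-^2$ | No |

For the last row, put $e=\mathbb E(X-m)_-$. Differentiating $F$ shows that $u_\pi'(y)$ is a positive multiple of $D/m-e+(m-y)_+$. This is positive at $y=0$ because $D\ge e^2$. If $F$ were attainable, (8) would make

$$\frac{u_\pi'(+\infty)}{u_\pi'(0)}=\frac{D-em}{D-em+m^2}$$

independent of $\pi$. But this quantity is always below 1, and it tends to 1 as $m\to0$ with $D$ bounded away from 0.

## 5. Conclusions

For a fully invested trader, every continuous measure of returns that admits a no-regret algorithm is a monotone function of an average utility. An algorithm that is universal for wealth has no such guarantee for any continuous measure of single-period returns other than monotone functions of wealth. With a riskless account the investor can also optimize over scale. Among smooth ratios, this yields exactly the generalized Sharpe ratios.

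Three questions remain open here. Theorem 7 does not cover measures with unbounded memory, such as maximum drawdown. Theorem 9 does not cover nonsmooth ratios, such as mean over expected shortfall, or strategies with vanishing exposure. We have also not proved that the rate in Theorem 8 is optimal.
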